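# How many generations does rank-based global optimization need?

Claude

*Autonomous unpublished manuscript*

## Abstract

A $\beta$-Hölder function on $[0,1]^d$ can be minimized with simple regret $O(\lambda^{-\beta/d})$ from one batch of $\lambda$ exact values, and this rate is optimal. Evolutionary algorithms observe only the ranking of their samples. We determine, up to an absolute constant factor, how many generations they need to reach the same rate. Comparisons are noiseless, the regret is the worst-case expected regret over the Hölder ball, and the function may have any number of basins.

With one generation, the minimax regret is $\Theta(\lambda^{-\min(\beta,2)/d})$, so no recombination rule improves on the rate of the best point of a grid. For $\beta>2$, a randomized rank-based algorithm attains $O(\lambda^{-\beta/d})$, without logarithmic loss, in at most $11+8\beta/d$ generations. At least $\max(2,\beta/(4d))$ generations are necessary. For $2<\beta\le3$ and a minimizer in $[1/4,3/4]^d$, the answer is exactly two. The constants in the regret bounds depend on $d$ and $\beta$.

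## 1 Introduction

In parallel black-box optimization, points are evaluated in a few large batches, called generations. Many methods use only the ranking of these points, which makes them invariant under increasing transformations of the objective.

Meunier, Legheraba, Chevaleyre and Teytaud [1] showed that ranks can exploit smoothness within a single generation. For a fixed $C^3$ function with a unique, interior and nondegenerate minimizer, averaging the $\mu$ best of $\lambda$ uniform samples has regret $O(\lambda^{-4/(d+2)})$ for a suitable $\mu$. The best sample has regret $\Theta(\lambda^{-2/d})$. They compare this with the rate $\lambda^{-\beta/d}$ of surrogate models, which need function values, and they propose a heuristic for functions with several basins.

We ask whether a rank-based method can be as accurate as surrogate models on all smooth functions while remaining parallel. Let $T^\star(\beta,d)$ be the least number of generations with which ranks give regret $O(\lambda^{-\beta/d})$ on the Hölder ball. We prove that $T^\star=1$ for $\beta\le2$, and that

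$$\max\Big(2,\frac{\beta}{4d}\Big)\ \le\ T^\star(\beta,d)\ \le\ 11+\frac{8\beta}{d}\qquad\text{for }\beta>2 .$$

Thus $T^\star\asymp1+\beta/d$ with absolute constants. In particular, the number of generations need not grow with the budget or the dimension.

### 1.1 Related work

#### 1.1.1 Averaging and surrogate models

Rates for averaging are proved in [2] for the sphere and in [1] for perturbed quadratics. Averages weighted by function values are studied in [3]. With values, the rate $\lambda^{-\beta/d}$ is classical and needs no adaptivity [4]. See [5] for computational aspects.

#### 1.1.2 Optimizing from comparisons

Most guarantees for comparison oracles concern convex problems or local optimality [6, 7]. Global rank-based methods include SOO [8] and the algorithms of [9], and rank-based surrogates are used in [10]. The Hölder rates of [11] use an oracle that estimates differences of values. We know of no published rank-based guarantee better than $\lambda^{-2/d}$ on Hölder balls with a bounded number of generations.

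#### 1.1.3 Borrowed tools

The bound $T^\star\ge\beta/(4d)$ is the counting argument of Teytaud and Gelly [12] and of Fournier and Teytaud [13]. Lemma 3 adapts the inference argument of Kane, Lovett, Moran and Zhang [14] to approximately linear functions. Lemma 2 follows the method of Vitushkin and Yomdin for covering semialgebraic sets [15]. The scale in Lemma 1 is of the kind used by Fefferman and Phong [16]. Section 6.2 recovers a quadratic from parallel line searches, as in Powell's method [17].

### 1.2 Outline

Section 2 defines the problem and Section 3 proves four lemmas. Section 4 gives the rate for one generation, and Section 5 proves the main theorem. Section 6 treats transformed objectives and the case $\beta\le3$.

## 2 Beyond a single basin

Let $\Omega=[0,1]^d$, $\beta>0$ and $k=\lceil\beta\rceil-1$. For a $C^k$ function on a cube or an interval, let $\|f\|_\beta$ be the least number such that, for all $x,y$,

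$$\|D^qf(x)\|\le\|f\|_\beta\quad(1\le q\le k),\qquad \|D^kf(x)-D^kf(y)\|\le\|f\|_\beta\,|x-y|^{\beta-k}.$$

**Assumption 1.** The objective $f:\Omega\to\mathbb R$ satisfies $\|f\|_\beta\le1$.

We write $x^\star$ for a global minimizer. It need not be unique, interior or nondegenerate.

**Definition 1.** A *rank-based algorithm with $T$ generations and budget $\lambda$* evaluates $T$ successive finite subsets of $\Omega$, with at most $\lambda$ points in total. Each subset may depend on a random seed and on the signs of $f(x)-f(y)$ for all previously evaluated $x,y$. The algorithm then recommends a point $\hat x\in\Omega$ from the same kind of information. This point need not have been evaluated. We set

$$R_T(\lambda)=\inf_{\text{algorithms}}\ \sup_{\|f\|_\beta\le1}\ \mathbb E\,[f(\hat x)-f(x^\star)],$$

and $T^\star(\beta,d)$ is the least $T$ such that $R_T(\lambda)=O(\lambda^{-\beta/d})$ as $\lambda\to\infty$.

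The letters $c,C,K$ denote positive constants that depend only on $d$, $\beta$ and the fixed parameters of the lemma at hand. They may change from line to line, and algorithms may use them. Our algorithms break ties by a fixed order, which gives a strict order $\prec$. They always recommend the best evaluated point.

**Remark 1 (Why is $\lambda^{-\beta/d}$ the target?).** No algorithm does better, even with values and full adaptivity [4]. Divide $\Omega$ into at least $2(\lambda+1)$ cubes of side $\asymp\lambda^{-1/d}$, and put a bump of depth $c\lambda^{-\beta/d}$ inside a random one. With probability at least $1/2$, the run on $f\equiv0$ neither evaluates nor recommends a point inside that cube.

## 3 Technical lemmas

In this section $\beta>2$. Let $h=2^{-J}$ and divide $\Omega$ into *cells* of side $h$. For $1\le j\le J$, a *block of level $j$* is a dyadic cube of side $rh$, where always $r=2^j$. Put

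$$V=\{\pm1,\dots,\pm(k+1)\}^d,\qquad s=\max_{1\le q\le k}\|D^qf(x^\star)\|^{1/(\beta-q)}\in[0,1].$$

The first lemma shows that, at the right scale, selecting a small fraction of the best cells keeps the minimizer.

**Lemma 1 (Selection).** *There are constants $\kappa\in(0,1)$ and $K$ such that the following holds under Assumption 1, for every $j_0\ge1$.*

*If $\kappa s<2^{j_0}h$, the center of a cell containing $x^\star$ has regret at most $C_{j_0}h^\beta$.*

*Otherwise, define $j\ge j_0$ by $\kappa s/2<rh\le\kappa s$. Let $b+rh[0,1]^d$ be a block of level $j$ containing $x^\star$, and set*

$$F(x)=\frac{f(b+rhx)-f(x^\star)}{(rh)^\beta},\qquad x\in[0,1]^d .$$

*Then:*

1. *$\min F=0$ and $\|F\|_\beta\le C$.*
2. *For some $1\le q\le k$, every orthant contains a vector $v\in V$ such that $|\partial_v^qF|\ge c$ on $[0,1]^d$.*
3. *A cell of the block that contains $x^\star$ has one of the $Kr^{d-1/k}$ best centers of the block. If $\nabla f(x^\star)=0$, it has one of the $Kr^{d-2/k}$ best.*

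*Proof.* We have $\|D^qf(x^\star)\|\le s^{\beta-q}$, so the first case follows from Taylor's formula.

In the second case, Taylor's formula gives, for $x$ in the block and $1\le q\le k$,

$$\|D^qf(x)-D^qf(x^\star)\|\le C\kappa^{\beta-k}s^{\beta-q},\tag{1}$$

with $C$ independent of $\kappa$. Since $rh\asymp s$, this proves item 1.

Take $q$ attaining the maximum that defines $s$. A nonzero polynomial of degree at most $k$ cannot vanish on the part of $V$ lying in one orthant. By equivalence of norms, each orthant contains $v\in V$ with $|\partial_v^qf(x^\star)|\ge cs^{\beta-q}$. For small $\kappa$, (1) gives item 2.

We recall the van der Corput estimate [18]: if $|g^{(q)}|\ge c$ on an interval, then $\{|g|\le t\}$ has length at most $Ct^{1/q}$. Applied on the lines parallel to $v$, it gives $\operatorname{vol}\{F\le t\}\le Ct^{1/k}$.

Let $y$ be a center that is at least as good as the center of the cell of $x^\star$. Then $F(y)\le C/r$, so $F\le C/r$ on the whole cell of $y$. There are therefore at most $Cr^{d-1/k}$ such centers.

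If $\nabla f(x^\star)=0$, then $F(y)\le C/r^2$. Taking a step of length $1/(2r)$ against the gradient and using $F\ge0$ shows that $|\nabla F(y)|\le C/r$. Hence $F\le C/r^2$ on the cell of $y$, and the count becomes $Cr^{d-2/k}$. ∎

The second lemma says that finitely many gradient directions make a polynomial problem essentially one-dimensional. The number of candidates falls from $\tau^{-d}$ to $\tau^{-1}$.

**Lemma 2 (Dimension reduction).** *Let $0<\tau\le1$. Let $Z\subset[0,1]^d$ be a finite set such that $\max_{[0,1]^d}|R|\le M\max_Z|R|$ for every polynomial $R$ of degree at most $dk$. For each $z\in Z$, let $N_z$ be a line through the origin. Let $\mathcal V$ be the set of polynomials $E$ of degree at most $k$ such that*

$$E(0)=0,\qquad|\nabla E|\le1\text{ on }[0,1]^d,\qquad\operatorname{dist}(\nabla E(z),N_z)\le\tau\quad(z\in Z).$$

*There is a set $U\subset[0,1]^d$ with $|U|\le C/\tau$ such that $\min_UE\le\min_{[0,1]^d}E+\tau$ for all $E\in\mathcal V$.*

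*Proof.* The set $\mathcal V$ is a symmetric convex body in a space of some dimension $D=D(d,k)$. Choose $E_1,\dots,E_D\in\mathcal V$ with maximal determinant. By Cramer's rule, every $E\in\mathcal V$ is a combination of them with coefficients in $[-1,1]$. Put $\Phi=(E_1,\dots,E_D)$ and $Y=\Phi([0,1]^d)$. It suffices to cover $Y$ by $C/\tau$ cubes of side $\tau/D$ and to take one preimage in each.

*Minors.* At $z\in Z$, the Jacobian matrix of $\Phi$ is a bounded matrix of rank at most one, plus $O(\tau)$. Its $i\times i$ minors are therefore $O(\tau^{i-1})$ on $Z$. They are polynomials of degree at most $dk$, so they are $O(\tau^{i-1})$ on the whole cube.

*Projections.* Let $I\subset\{1,\dots,D\}$ have $i\ge1$ elements, and write $\Phi_I=(E_l)_{l\in I}$. We claim that

$$\operatorname{vol}_i\Phi_I([0,1]^d)\le C\tau^{i-1}.\tag{2}$$

The volume is zero if $i>d$. Otherwise, let $S$ consist of the lexicographically smallest point of each nonempty fiber of $\Phi_I$. By quantifier elimination, $S$ is semialgebraic, with complexity bounded in terms of $d$ and $k$. Its dimension is at most $i$, because $\Phi_I$ is injective on it. By the Cauchy–Crofton formula, such a subset of the unit cube has $i$-dimensional Hausdorff measure at most $C$ (see [15]). The area formula and the bound on the minors give (2).

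*Counting.* Take a uniformly shifted grid of mesh $\tau/D$ in $\mathbb R^D$. For each closed grid cube that meets $Y$, choose a face of minimal dimension that meets $Y$, possibly the cube itself. The relative boundary of this face misses $Y$. The face therefore contains a whole connected component of $Y\cap A$, where $A$ is its affine hull.

Unless $A=\mathbb R^D$, we have $A=\{y:y_I=\xi\}$ for a grid point $\xi\in\Phi_I([0,1]^d)$. The set $Y\cap A$ has at most $C$ components, being a continuous image of a semialgebraic set of bounded complexity. Each component lies in at most $2^D$ cubes. By (2), the expected number of cubes that meet $Y$ is at most

$$C\Big(1+\sum_{i=1}^D\tau^{-i}\tau^{i-1}\Big)\le C/\tau .\qquad∎$$

The third lemma minimizes an approximately linear function over a large finite set. Its pigeonhole and symmetrization steps come from [14].

**Lemma 3 (Elimination).** *Let $0<\tau\le1/2$, let $U$ be finite, and let $\varphi:U\to[-M,M]^L$ be known. Suppose that the objective $G$ satisfies*

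$$|G(x)-\langle\theta,\varphi(x)\rangle|\le M\tau\qquad(x\in U)$$

*for an unknown $\theta\in[-M,M]^L$. For all integers $n,B\ge1$, a rank-based procedure with $n$ generations of at most $B$ points evaluates a point $x$ with*

$$G(x)\le\min_UG+C\tau\log(1/\tau),$$

*except with probability at most $|U|\,(C\log(1/\tau)/B)^n$. Here $C=C(L,M)$.*

*Proof.* Choose an integer $m\le C\log(1/\tau)$ with $2^m>\lceil4mM/\tau\rceil^L$. Say that a set $S$ *dominates* $x$ if there are $z_1\prec\dots\prec z_l$ in $S$, with $1\le l\le2m$, and coefficients $\alpha_i\in\{0,1,2\}$ such that

$$\Big\|\varphi(x)-\varphi(z_1)-\sum_{i<l}\alpha_i\big(\varphi(z_{i+1})-\varphi(z_i)\big)\Big\|_\infty\le\tau .$$

This can be decided from the ranking of $S$, and every set dominates its own elements. Taking the scalar product with $\theta$ and using $G(z_{i+1})\ge G(z_i)$ gives

$$G(z_1)\le G(x)+Cm\tau.\tag{3}$$

We claim that among any $z_1\prec\dots\prec z_{2m}$, one point is dominated by the others. Put $\Delta_i=\varphi(z_{2i})-\varphi(z_{2i-1})$. The $2^m$ subset sums of the $\Delta_i$ lie in $[-2mM,2mM]^L$, so two of them are within $\tau$ in the sup norm. Subtracting them gives an index $p$ and coefficients $\gamma_i\in\{-1,0,1\}$ with $\|\Delta_p+\sum_{i<p}\gamma_i\Delta_i\|_\infty\le\tau$. Up to this error,

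$$\varphi(z_{2p})-\varphi(z_1)=\sum_{i\le2p-2}\big(\varphi(z_{i+1})-\varphi(z_i)\big)-\sum_{i<p}\gamma_i\Delta_i .$$

Each consecutive difference has its coefficient in $\{0,1,2\}$, so $z_{2p}$ is dominated by its predecessors.

Consequently, in any sequence of $B+1$ points, fewer than $2m$ entries are not dominated by the other entries. For independent draws from one distribution, exchangeability shows that the last draw is not dominated by the first $B$ with probability at most $2m/B$.

The procedure starts from $U$. In each generation it evaluates $B$ independent uniform points of the current set, and deletes all the points that they dominate. After $n$ generations, the expected number of remaining points is at most $|U|(2m/B)^n$. If none remains, a minimizer on $U$ has been deleted, and (3) concludes. ∎

The last lemma is the source of the ratio $\beta/d$. We need to locate a level set on many segments, with few evaluations on each. One densely sampled segment will act as a measuring scale for all of them.

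Let $\psi:[-1,1]\to\mathbb R$ be the objective along one segment, the *ruler*, and fix a *mark* $\sigma_0\in[-1/2,1/2]$. The other segments are *clients*. Call a client with values $p:[-1,1]\to\mathbb R$ *$M$-regular* if $\psi$ is strictly increasing, $g=\psi^{-1}\circ p$ is defined on $[-1,1]$, and

$$g'\ge1/M,\qquad\|g\|_\beta\le M,\qquad\sigma_0\in g([-1,1]).$$

**Lemma 4 (Shared ruler).** *For large $r$, there is a rank-based procedure with at most $6+4\beta/d$ generations that uses $Cr^{d/2}\log r$ evaluations on the ruler and $Cr^{1/(2k)}$ on each client. For each client, it either rejects or returns $\hat t$ with*

$$\psi(\sigma_0-Kr^{-2\beta})\le p(\hat t)\le\psi(\sigma_0+Kr^{-2\beta}).\tag{4}$$

*It never rejects an $M$-regular client.*

*Proof.* Let $B=\lceil r^{d/2}\rceil$. In the first generation, evaluate the ruler at $\pm1$, at $\sigma_0\pm Kr^{-2\beta}$, and at all the points

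$$\sigma_0+2^{-i}l/B\in[-1,1],\qquad0\le i\le\lceil2\beta\log_2r\rceil,\quad l\in\mathbb Z,\ |l|\le2B .$$

For a regular client, the rank of $p(t)$ among these values determines $g(t)$ up to an error

$$\max\big(|g(t)-\sigma_0|,\ r^{-2\beta}\big)/B.\tag{5}$$

Let $t^\star$ solve $g(t^\star)=\sigma_0$, and define

$$\delta_0=r^{-1/(2k)},\qquad\delta_{i+1}=\max\big(\delta_ir^{-d/2},\ \delta_i^\beta,\ r^{-2\beta}\big).$$

We maintain an interval $I_i\ni t^\star$ of length at most $C_i\delta_i$. The first generation yields $I_0$: evaluate the client on a grid of mesh at most $\delta_0$ and compare with $\psi(\sigma_0)$.

Given $I_i$, evaluate $k+1$ equally spaced points of it, including its endpoints. By (5), we learn $g$ at these points up to $C\delta_i/B$. The polynomial $\hat g$ that interpolates these readings satisfies

$$|\hat g-g|\le C(\delta_i/B+\delta_i^\beta)\le C\delta_{i+1}\quad\text{on }I_i .$$

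A minimizer $\hat t$ of $|\hat g-\sigma_0|$ on $I_i$ then has $|g(\hat t)-\sigma_0|\le C\delta_{i+1}$. Since $g'\ge1/M$, this gives $I_{i+1}$.

Write $\delta_i=r^{-\chi_i}$. Each step that does not reach $\chi=2\beta$ either adds $d/2$ to $\chi$ or multiplies it by $\beta$. There are fewer than $4\beta/d$ additions. There are at most three multiplications, because $\beta^4/(2k)>2\beta$. So $\delta_i=r^{-2\beta}$ after at most $4+4\beta/d$ steps, and the constants $C_i$ stay bounded.

A last generation evaluates $\hat t$, and the client is rejected unless (4) holds. Regular clients pass this test if $K$ is large enough. Any client for which an earlier operation is undefined is also rejected. ∎

## 4 Bounds for a single generation

**Theorem 1.** *For all $d\ge1$ and $\beta>0$, we have $R_1(\lambda)=\Theta(\lambda^{-\min(\beta,2)/d})$. For $\beta>2$, the lower bound already holds on the $C^\infty$ functions satisfying Assumption 1 whose global minimizer is unique, lies in $[1/4,3/4]^d$ and has a positive definite Hessian.*

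### 4.1 Upper bound

Evaluate a regular grid of mesh $h\asymp\lambda^{-1/d}$ that includes the boundary. Let $z$ be a grid point nearest to $x^\star$. For $\beta\le1$, its regret is at most $Ch^\beta$. For $\beta>1$, each coordinate $l$ satisfies $z_l=x_l^\star$ or $\partial_lf(x^\star)=0$. The linear term of Taylor's formula vanishes, so the regret is at most $Ch^{\min(\beta,2)}$.

### 4.2 Lower bound

By Remark 1, we may assume $\beta>2$. We use a steep basin, whose bottom is missed by the sample, and a flat basin, whose depth can be changed without changing any rank.

Fix an integer $m$ with $2m\ge k+1$, and let $b=(\frac14,\frac12,\dots,\frac12)$. For $y\in[5/8,3/4]^d$ and small $w>0$, set

$$W_y(x)=|x-y|^2\,|x-b|^2\,(|x-b|^2+w^2)^{m-1},\qquad t_0=w^{2m}.$$

Take a smooth function $\zeta$ with $\zeta(0)>0$, $|\zeta'|\le1/2$ and $\zeta=0$ on $[1,\infty)$. The maps $\phi_\pm(t)=t\pm t_0\zeta(t/t_0)$ have positive derivative and equal the identity on $[t_0,\infty)$. Define

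$$f_\pm=\phi_\pm\circ W_y\ \text{ on }\{x_1\le\tfrac12\},\qquad f_\pm=W_y\ \text{ on }\{x_1>\tfrac12\}.$$

*Smoothness.* On the left half we have $|x-y|\ge1/8$, so $f_\pm-W_y$ is supported in $\{|x-b|\le8w\}$. In the variable $z=(x-b)/w$,

$$W_y/t_0=|b+wz-y|^2\,|z|^2\,(|z|^2+1)^{m-1},$$

which is a polynomial with bounded coefficients. The derivatives of $f_\pm-W_y$ of order $q\le2m$ are therefore $O(w^{2m-q})$. Thus $f_\pm$ is smooth, and $\|f_\pm\|_\beta\le C$ uniformly in $y$ and $w$.

*Minimizers.* The function $f_+$ has minimum $0$ at $y$, and it is at least $\zeta(0)t_0$ on the left half. The function $f_-$ has minimum $-\zeta(0)t_0$ at $b$, and it is nonnegative on the right half. Both minimizers are unique and nondegenerate. At every point of $\Omega$, the two regrets add up to at least $\zeta(0)t_0$.

*Ranks.* On the right half, $W_y(x)\ge4^{-2m}|x-y|^2$. Fix the seed of the algorithm, and hence its sample. Draw $y$ uniformly, and choose $w$ so that $\sqrt{t_0}=c\lambda^{-1/d}$ with $c$ small. With probability at least $1/2$, no sample point is within $4^m\sqrt{t_0}$ of $y$. In that case $f_\pm=\phi_\pm\circ W_y$ at every sample point. The two functions give the same ranking, and hence the same recommendation.

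Averaging over $y$, the sign and the seed, the regret on $f_\pm/C$ is at least $c\lambda^{-2/d}$. ∎

**Remark 2 (Comparison with [1]).** Each $f_\pm$ has the local structure assumed in [1]. There is no contradiction, since the constants of [1] depend on $f$. Theorem 1 shows that the gain from averaging cannot be made uniform over a Hölder ball. This holds for any weights, selection rate, convex hull rule or sampling scheme that uses only ranks.

## 5 Convergence rates with several generations

Let $\beta>2$. Set $L=dk+1$, and fix constants $1\gg\eta_1\gg\eta_2\gg\eta_3>0$ and a large $j_0$, as specified in the proof of Lemma 5.

The algorithm does not know the block of Lemma 1. It therefore treats all blocks of all levels $j_0\le j\le J$ in parallel. We describe its work in one block, rescaled to $[0,1]^d$.

**Step 1: selection (one generation).** Evaluate all cell centers; these evaluations are shared by all levels. Keep the cells with the $\mu=\lceil Kr^{d-1/k}\rceil$ best centers of the block. Cut each kept cell into $j^d$ cubic *tiles*, and put

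$$\ell=\frac1{rj},\qquad\tau=\ell^{\beta-1}.$$

Each tile has side $\ell$ and local coordinates $u\in[0,1]^d$.

**Step 2: a low point (one generation).** In each tile, evaluate the grid of local mesh $\eta_3$. Let $x_0$ be the best of these points in the block.

**Step 3: common level sets (at most $6+4\beta/d$ generations).** A *configuration* consists of:

- a vector $v\in V$ and a power of two $\rho\in[\ell^{k+1},1]$;
- a number $\bar\sigma\in\eta_3\mathbb Z\cap[0,1]$ and a sign $\pm$;
- a point $\bar u\in\eta_3\mathbb Z^d\cap[0,1]^d$ and a direction $w\in\{\pm e_1,\dots,\pm e_d\}$.

There are $O(j)$ configurations. Steps 3 and 4 treat them separately and in parallel.

The ruler is $\sigma\mapsto x_0+\rho(\bar\sigma\pm\eta_1\sigma)v$, with marks $\sigma_i=\eta_3i/L$ for $1\le i\le L$. In the local coordinates of each tile, the clients are the segments

$$t\mapsto\bar u+y+\eta_2tw$$

and their translates by $\tau e_l$, for the $d-1$ vectors $e_l\perp w$. Here $y$ ranges over the vectors orthogonal to $w$ whose other coordinates belong to $\{\sigma_1,\dots,\sigma_L\}$. We skip the configuration if the ruler leaves the block or a client leaves its tile.

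Apply Lemma 4 for each mark $\sigma_i$. In a given tile, let $z_{y,i}$ and $z^l_{y,i}$ be the points returned on a segment and on its translates. The tile is *retained* if none of its clients is rejected and

$$|z_{y,i}-z_{y,i'}|\ge c_1\quad(i\ne i'),\qquad|z^l_{y,i}-z_{y,i}|\le C_1\tau,\tag{6}$$

with constants given by the proof of Lemma 5.

**Step 4: elimination (at most $3+4\beta/d$ generations).** Consider a retained tile. Use Lagrange interpolation, first along each line and then across the lines. By (6), this gives known weights $\omega_{y,i}(u)$ such that

$$R(u)=\sum_{y,i}\omega_{y,i}(u)R(z_{y,i}),\qquad\sum_{y,i}|\omega_{y,i}(u)|\le C,\tag{7}$$

for all $u\in[0,1]^d$ and all polynomials $R$ of degree at most $dk$.

Apply Lemma 2 to $Z=\{z_{y,i}\}$, taking for $N_z$ the line orthogonal to the $d-1$ chords $z^l-z$. This gives at most $C/\tau$ candidates in the tile. Assign to each candidate $u$ the features

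$$\varphi(u)=\Big(\sum_y\omega_{y,i}(u)\Big)_{1\le i\le L}.$$

Let $U$ be the disjoint union of the candidates of all retained tiles. Run Lemma 3 on $U$, with $B=\lceil r^{d/2}\rceil$ and $n=\lfloor3+4\beta/d\rfloor$.

We first show that one configuration works in the right block.

**Lemma 5.** *In the second case of Lemma 1, consider its block and put $G=F/\ell$. For some configuration, a tile containing $x^\star$ is retained, and there is $\theta\in[0,C]^L$ such that every point $z$ returned for the mark $\sigma_i$, in any tile, satisfies*

$$|G(z)-\theta_i|\le C\tau^2.\tag{8}$$

*Proof.* By Lemma 1, some tile $Q$ contains $x^\star$. Let $a=\max_QF$. By item 2 of that lemma, $F$ oscillates by at least $ct^k$ on any segment of length $t\le1$ in one of its directions $v$. With item 1, this gives

$$c\ell^k\le a\le C\ell .$$

*Normalizing the tile.* Let $\tilde F$ be $F/a$ in the local coordinates of $Q$. Its range is $[0,1]$, and its $k$-th derivative has Hölder constant at most $C\ell^\beta/a\le C$. Its Taylor polynomial is therefore bounded on the cube, and $\|\tilde F\|_\beta\le C$. In particular $F(x_0)\le a/4$ when $\eta_3$ is small.

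*Normalizing the ruler.* Choose $v$ as in Lemma 1, in an orthant pointing from $x_0$ towards the center of the block. Let $\rho$ be the smallest power of two such that $F$ reaches $a$ on the segment $[x_0,x_0+\rho v]$. Then

$$ca\le\rho\le Ca^{1/k}.$$

For large $j_0$, this segment lies in the block and $\rho\in[\ell^{k+1},1]$.

Put $\tilde\psi(\sigma)=F(x_0+\rho\sigma v)/a$ on $[0,1]$. By minimality of $\rho$, we have $0\le\tilde\psi\le1$ on $[0,1/2]$. The $k$-th derivative of $\tilde\psi$ has Hölder constant at most $C\rho^\beta/a\le C$. Hence $\|\tilde\psi\|_\beta\le C$. Moreover $\tilde\psi(0)\le1/4$ and $\max\tilde\psi\ge1$.

*A common regular value.* Both normalized functions are $C$-Lipschitz. Each therefore takes all values in $[1/3,2/3]$ on a segment at distance at least $c$ from the boundary of its domain. On such a segment, the values taken at points where the slope is below $c'$ in absolute value form a set of measure at most $c'\sqrt d$. For small $c'$, some value in $[1/3,2/3]$ avoids both exceptional sets.

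We obtain points $u^\circ$ and $\sigma^\circ$, at distance at least $c$ from the boundaries, and a signed coordinate direction $w$, such that

$$\tilde F(u^\circ)=\tilde\psi(\sigma^\circ),\qquad\partial_w\tilde F(u^\circ)\ge c,\qquad|\tilde\psi'(\sigma^\circ)|\ge c .$$

These constants do not depend on $\eta_1,\eta_2,\eta_3$.

*The configuration.* Let $\bar u$ and $\bar\sigma$ be grid points nearest to $u^\circ$ and $\sigma^\circ$. Choose the sign that makes the ruler increasing. We fix the constants in the following order.

- Choose $\eta_1$ so that the $2\eta_1$-neighborhoods of $u^\circ$ and $\sigma^\circ$ lie in the domains, and both slope bounds hold there with $c/2$. The ruler then covers all normalized values within $c\eta_1$ of $\tilde F(u^\circ)$.
- Choose $\eta_2\ll\eta_1$. The clients of $Q$ take values within $C\eta_2$ of $\tilde F(u^\circ)$, hence in the range of the ruler.
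- Choose $\eta_3\ll\eta_2$, and then $j_0$ so that $\tau\le\eta_3$. Each client of $Q$ covers all values within $c\eta_2$ of $\tilde F(u^\circ)$. These include the values at all the marks.

By the inverse function theorem and the chain rule, all clients of $Q$ are $M$-regular for a constant $M$. This is the constant used in Step 3, so none of them is rejected.

By (4), each returned point is within $Cr^{-2\beta}\le C\tau^2$ of the exact crossing. Exact crossings of distinct marks are $c$-separated, because the marks are and $g$ is Lipschitz. Translating a client by $\tau e_l$ changes its normalized values by $O(\tau)$, and hence moves its crossings by $O(\tau)$. So (6) holds in $Q$ for large $j_0$.

Finally, let $\theta_i$ be the value of $G$ at the mark $\sigma_i$. Since $a\le C\ell$, the function $G$ is bounded by $C$ on the ruler and is $C$-Lipschitz in its parameter. Thus (4) implies (8) for every client that is not rejected, whether regular or not. ∎

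We can now prove the main result.

**Theorem 2.** *Let $d\ge1$ and $\beta>2$. For all large $\lambda$, a randomized rank-based algorithm with budget $\lambda$ and at most $11+8\beta/d$ generations satisfies*

$$\mathbb E\,[f(\hat x)-f(x^\star)]\le C\lambda^{-\beta/d}$$

*for every $f$ satisfying Assumption 1. Moreover,*

$$\max\Big(2,\frac\beta{4d}\Big)\le T^\star(\beta,d)\le11+\frac{8\beta}d .$$

*Proof.* **Generations and budget.** The four steps use at most

$$1+1+(6+4\beta/d)+(3+4\beta/d)=11+8\beta/d$$

generations. A block of level $j$ has at most $Cj^dr^{d-1/k}$ tiles and $O(j)$ configurations. Each tile has a bounded number of clients per configuration. Steps 2 to 4 therefore use at most

$$Cj\big(j^dr^{d-1/k}\,r^{1/(2k)}+jr^{d/2}\big)\le Cj^{d+1}r^{d-1/(2k)}$$

evaluations in the block, whatever $f$ is. There are $(rh)^{-d}$ blocks of level $j$, so the total is at most

$$h^{-d}\Big(1+C\sum_{j\ge1}j^{d+1}2^{-j/(2k)}\Big)\le Ch^{-d}.$$

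We may thus take $h\asymp\lambda^{-1/d}$.

**Regret.** In the first case of Lemma 1, Step 1 already gives regret $Ch^\beta$. In the second case, take the block and the configuration of Lemma 5. In the local coordinates of any tile, Taylor's formula gives

$$G=P+e,\qquad\deg P\le k,\qquad|\nabla P|\le C,\qquad|e|+|\nabla e|\le C\tau .$$

In a retained tile, applying (7) to $P$ and using (8) yields

$$G(u)=\sum_{y,i}\omega_{y,i}(u)\,\theta_i+O(\tau)=\langle\theta,\varphi(u)\rangle+O(\tau).$$

The vector $\theta$ is the same in all retained tiles. The hypothesis of Lemma 3 therefore holds on the whole of $U$.

Now consider the retained tile containing $x^\star$. By (6) and (8), for each $z\in Z$,

$$|P(z^l)-P(z)|\le|G(z^l)-G(z)|+|e(z^l)-e(z)|\le C\tau^2 .$$

The Hessian of $P$ is bounded, so $|\langle\nabla P(z),(z^l-z)/\tau\rangle|\le C\tau$. Each vector $(z^l-z)/\tau$ equals $e_l$ plus a multiple of $w$, so their Gram matrix is at least the identity. It follows that $\operatorname{dist}(\nabla P(z),N_z)\le C\tau$. Hence $(P-P(0))/C\in\mathcal V$, and Lemma 2 gives $\min_UG\le C\tau$.

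We have $|U|\le Cj^dr^{d-1/k}/\tau\le Cr^{d+\beta-1}$, $\log(1/\tau)\le Cj$ and $nd/2>d+2\beta$. Lemma 3 thus fails with probability at most

$$Cr^{d+\beta-1}(Cj)^nr^{-d-2\beta}\le Cr^{-\beta}.$$

When it succeeds, an evaluated point satisfies

$$F=\ell G\le Cj\ell\tau=Cj\ell^\beta\le Cr^{-\beta}.$$

When it fails, every evaluated point of the block still has $F\le C$. The expected regret of $f$ is therefore at most $C(rh)^\beta r^{-\beta}=Ch^\beta$.

**Lower bounds.** Theorem 1 gives $T^\star\ge2$. For the other bound, we follow [12, 13]. Take $f_y(x)=|x-y|^2/C$ with $y$ uniform in $[1/4,3/4]^d$, and fix the seed. Each comparison is the sign of an affine function of $y$. At most $\lambda^2$ such functions realize at most $C\lambda^{2d}$ sign patterns. After $T$ generations, there are thus at most $(C\lambda^{2d})^T$ possible recommendations.

With probability at least $1/2$, the point $y$ is at distance at least $c_T\lambda^{-2T}$ from all of them. Hence $R_T(\lambda)\ge c_T\lambda^{-4T}$, and the rate $\lambda^{-\beta/d}$ requires $4T\ge\beta/d$. ∎

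**Remark 3 (Comparison with surrogate models).** With function values, adaptivity does not change the minimax rate on Hölder balls. With ranks and $\beta>2$, it changes the exponent from $2/d$ to $\beta/d$. Whenever $\beta\le d$, nineteen generations give the whole of this gain.

## 6 Handling other classes of functions

### 6.1 Increasing transformations

A rank-based algorithm behaves identically on $f$ and on $\phi\circ f$ for every strictly increasing $\phi$, even a discontinuous one. Run on $\phi\circ f$, the algorithm of Theorem 2 therefore satisfies

$$\mathbb E\,[f(\hat x)-f(x^\star)]\le C\|f\|_\beta\,\lambda^{-\beta/d}.$$

It needs to know $\beta$, but neither $\phi$ nor $\|f\|_\beta$.

### 6.2 Three times differentiable functions

For the smoothness considered in [1], the number of generations can be found exactly.

**Theorem 3.** *Let $d\ge1$ and $2<\beta\le3$. Consider the functions that satisfy Assumption 1 and have a global minimizer in $[1/4,3/4]^d$. On this class, a deterministic rank-based algorithm with two generations has regret $O(\lambda^{-\beta/d})$. No rank-based algorithm with one generation does.*

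*Proof.* The last claim is Theorem 1. For the first, note that $k=2$, $\nabla f(x^\star)=0$, $H=\nabla^2f(x^\star)\succeq0$ and $\|H\|=s^{\beta-2}$. For each level $j_0\le j\le J$, set

$$u=r^{2/(2d+1)},\qquad\tau=(u/r)^{\beta-2}.$$

Let $W_i=\{e_i\}\cup\{e_i+e_l/2:l\ne i\}$ and $K_1=4d(1+\sqrt d)$.

*First generation.* Evaluate the cell centers. For each level and each $o\in uh\mathbb Z^d\cap\Omega$, also evaluate the points

$$o+uh\,(p+te_i\pm v),\qquad1\le i\le d,\quad p\in\{0,e_1,\dots,e_d\},\quad v\in W_i,\quad t\in\tau\mathbb Z\cap[-K_1,K_1].$$

Skip $o$ if one of these points leaves $\Omega$. Level $j$ costs at most $C(uh)^{-d}/\tau\le Ch^{-d}u^{-1/2}$ evaluations.

*What the comparisons reveal.* We may assume the second case of Lemma 1, and we consider its level $j$. Let $o$ be a lattice point nearest to the center of the cell of $x^\star$. It is not skipped if $j_0$ is large, because $uh\le u/r$.

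Let $H_{ii}$ be the largest diagonal entry of $H$, and put $A=H/H_{ii}$. The entries of $A$ lie in $[-1,1]$. Use the coordinates $y=(x-o)/(uh)$, in which $|y^\star|\le\sqrt d$. Since $H_{ii}\ge(rh)^{\beta-2}/d$, we have for bounded $y$

$$\frac{f(x)-f(x^\star)}{H_{ii}(uh)^2}=\tfrac12\langle A(y-y^\star),y-y^\star\rangle+O(\tau).$$

Comparing $y+v$ with $y-v$ thus gives the sign of $\langle A(y-y^\star),v\rangle+O(\tau)$. Along the line $y=p+te_i$, the main term has slope $\langle Ae_i,v\rangle\in[1/2,3/2]$. It vanishes at

$$t(p,v)=-\frac{\langle A(p-y^\star),v\rangle}{\langle Ae_i,v\rangle}\in[-K_1,K_1].$$

The first tested $t$ with a positive sign, or $K_1$ if there is none, is within $C\tau$ of $t(p,v)$.

We have $A_{ii}=1$ and $A_{il}=t(0,e_i)-t(e_l,e_i)$. These identities give the slopes, and then all the numbers $\langle A(p-y^\star),v\rangle$. Since $W_i$ is a basis, the affine map $y\mapsto A(y-y^\star)$ is a fixed polynomial function of the $t(p,v)$. Substituting the estimates and symmetrizing gives a symmetric matrix $\hat A$ and a vector $\hat b$ with

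$$\|\hat A-A\|\le C\tau,\qquad|\hat Ay^\star+\hat b|\le K_2\tau.\tag{9}$$

*Second generation.* In each block of each level, keep the cells with the $\lceil Kr^{d-1}\rceil$ best centers. For each kept cell and each $i$, compute $(\hat A,\hat b)$ at the nearest lattice point $o$, unless it was skipped. Let $S$ be the set of points of the cell where $|\hat Ay+\hat b|\le K_2\tau$.

Let $a_1,\dots,a_d$ be the absolute eigenvalues of $\hat A$. Along its $l$-th eigenvector, $S$ has width at most $Ch\min(1,\tau u/a_l)$. Cover $S$ by boxes parallel to the eigenvectors, with sides

$$h\,\big((a_l+\tau)r^{\beta-2}\big)^{-1/2}\le h .$$

Evaluate one point of $S$ in each box that meets it. The number of boxes in direction $l$ is at most

$$1+C\min(1,\tau u/a_l)\sqrt{(a_l+\tau)r^{\beta-2}}\le C\sqrt{\tau u\,r^{\beta-2}}=Cu^{(\beta-1)/2}\le Cu .$$

Level $j$ therefore costs at most $Ch^{-d}u^d/r=Ch^{-d}u^{-1/2}$ evaluations. Summing over levels, the two generations cost $O(h^{-d})$ in total.

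*Regret.* By Lemma 1, the cell of $x^\star$ is kept. By (9), $x^\star\in S$ for the right index $i$. Let $x$ be the point evaluated in the box of $x^\star$, and let $\Delta_l$ be the coordinates of $x-x^\star$ in the eigenbasis. Then

$$f(x)-f(x^\star)\le CH_{ii}\sum_l(a_l+\tau)\Delta_l^2+Ch^\beta\le Cs^{\beta-2}h^2r^{2-\beta}+Ch^\beta\le Ch^\beta,$$

because $s\le2rh/\kappa$. Taking $h\asymp\lambda^{-1/d}$ concludes. ∎

## 7 Conclusion

On Hölder balls with exact comparisons, one generation cannot exploit smoothness beyond order two. A number of generations of order $1+\beta/d$ is necessary and sufficient to recover the optimal rate of value-based methods.

These results concern evaluation complexity. The constants in the regret bounds grow quickly with $d$ and $\beta$, and we make no claim about running time or practical performance.

### Further work

The exact value of $T^\star(\beta,d)$ remains open in general, as do the minimax exponents for $1<T<T^\star$. We do not know whether Theorem 2 can be made deterministic. Noisy comparisons would require a replacement for the shared ruler.
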